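\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}_r}
\newcommand{\rev}{\operatorname{rev}}

\title{Linearizations for interpolatory bases:\\ a short proof by division with remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolation turns a nonlinear eigenvalue problem into a polynomial one, typically written in the Newton, Lagrange or Chebyshev basis. For each of these bases, Ashkar, Bueno, Kassem, Mileeva and P\'erez gave a family of strong linearizations, with rules for recovering the eigenvectors of a regular polynomial and the minimal bases and minimal indices of a singular one. We give a short, self-contained proof of these results and of the underlying theorem on arbitrary strong block minimal basis pencils. The off-diagonal blocks of such a pencil represent multiplication by $\lambda-t$. Division with remainder by $\lambda-t$ therefore gives an explicit factorization of the pencil, from which the linearization property and the recovery rules are read off. The proof needs no Smith form, no unimodular completion theorem and no rank characterization of minimal bases.
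\end{abstract}

\section{Introduction}

A nonlinear eigenvalue problem $T(\lambda)x=0$ can be approximated by interpolating $T$ at $k+1$ nodes and solving
\[
P(\lambda)x=0
\]
for the interpolant $P$. This matrix polynomial usually comes in the Newton, Lagrange or Chebyshev basis. One then wants a pencil that is built from the coefficients in that basis and that reveals the eigenstructure of $P$.

Ashkar, Bueno, Kassem, Mileeva and P\'erez \cite{ABKMP} provide an infinite family of such pencils for each basis; the Chebyshev family goes back to Lawrence and P\'erez \cite{LP}. Their main result is that these pencils are strong linearizations of $P$, from which explicit rules recover the eigenvectors (for regular $P$) and the minimal bases and minimal indices (for singular $P$). All of them are \emph{strong block minimal basis pencils}
\begin{equation}\label{eq:L}
L(\lambda)=\begin{bmatrix}M(\lambda)&K_2(\lambda)^T\\ K_1(\lambda)&0\end{bmatrix},
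\qquad P(\lambda)=D_2(\lambda)M(\lambda)D_1(\lambda)^T,
\end{equation}
where $D_i$ is a minimal basis dual to $K_i$. The proof in \cite{ABKMP} has three layers. The linearization property and the shift of the minimal indices are quoted from \cite{DLPV}. A general recovery theorem is then proved in an appendix, assuming that $L$ has one-sided factorizations. Finally, these factorizations and the eigenvectors at infinity are worked out for each basis in turn.

The shortest general proof of the linearization property that we know is that of Dopico, Lawrence, P\'erez and Van Dooren \cite{DLPV}. It rests on four results:
\begin{itemize}
\item Forney's rank characterization of minimal bases \cite{Forney};
\item the completion of a matrix polynomial that has full rank everywhere to a unimodular one;
\item a refinement that completes two dual bases simultaneously;
\item a theorem on reversals of dual minimal bases.
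\end{itemize}
Robol, Vandebril and Van Dooren \cite{RVV} adapt this proof to nonmonomial bases, using constant completions whose existence they quote. Recovery rules and one-sided factorizations are obtained by further arguments in \cite[Section~6]{DPV}. Another route \cite{DMQV} exhibits $P$ as the Schur complement of a unimodular subpencil. It is very short when such a subpencil is visible. The reversal need not contain a suitable one, however, and \cite{DMQV} then appeals to local equivalence and to a characterization of strong linearizations by elementary divisors.

Our proof uses none of these results. It starts from the observation that $K_i(\lambda)^T$ is the matrix of multiplication by $\lambda-t$ between two spaces of polynomials in $t$. In coordinates, the division
\[
f(t)=(\lambda-t)q(t)+f(\lambda)
\]
is an explicit inversion formula (Lemma~\ref{lem:div}). Applying it to $MD_1^T$ gives the single identity \eqref{eq:key}. This identity is the unimodular equivalence we need, its last block column is the one-sided factorization, and it displays all null vectors of $L$. Its hypotheses are visibly preserved by reversal, which takes care of infinity. For each particular basis, little remains beyond checking that $D_2MD_1^T=P$.

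The pencils and the conclusions are those of \cite{ABKMP,DLPV,DPV,LP}; our contribution is the proof. Some of its ingredients have precedents. Identity \eqref{eq:key} is a rearrangement of the block reduction in \cite[Theorem~3.3]{DLPV}, with explicit factors. The coordinates of the polynomial $1$ appear in \cite{RVV,ABKMP}, and the degree comparison in Theorem~\ref{thm:main}(d) is the one used in \cite{ABKMP,DPV}. Reading block matrices as polynomials in a second variable is an idea of Nakatsukasa, Noferini and Townsend \cite{NNT}, who applied it to vector spaces of linearizations. Lemma~\ref{lem:count} is related to the Sylvester rank counts in \cite{VD} and to \cite[Theorem~2.5]{BDPSZ}.

Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:main} contains the whole general argument. Sections~\ref{sec:Newton}, \ref{sec:Lagrange} and \ref{sec:Chebyshev} specialize it to the three bases. The closed eigenvector formulas of \cite{ABKMP} are no longer needed for recovery, but we derive them in the Appendix.

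\section{Background and notation}\label{sec:background}

We work over $\C$ and often omit the argument $\lambda$. Empty matrices are allowed. The $j$th block of a block vector $z$ is $z(j)$.

\subsection{Matrix polynomials and eigenvectors}

A matrix polynomial $P$ has \emph{grade} $k$ if its degree is at most $k$, and a \emph{pencil} has grade $1$. We write $\C_d[\lambda]^n$ for the space of column vectors of length $n$ and grade $d$; it has dimension $(d+1)n$ for $d\ge-1$. For $P$ of grade $k$, put
\[
\rev_kP(\lambda)=\lambda^kP(1/\lambda),\qquad P(\infty)=\rev_kP(0).
\]
Thus $P(\infty)$ is the coefficient of $\lambda^k$.

We call $P$ \emph{regular} if it is square and $\det P\not\equiv0$, and \emph{singular} otherwise. For $\lambda_0\in\C\cup\{\infty\}$, the kernel of the constant matrix $P(\lambda_0)$ is denoted by $\N(P(\lambda_0))$. If $P$ is regular, its nonzero elements are the \emph{right eigenvectors} of $P$ for $\lambda_0$.

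\subsection{Minimal bases}

A \emph{minimal basis} of a subspace of $\C(\lambda)^n$ is a basis of vector polynomials whose degrees have the least possible sum \cite{Forney}. Let $\N(P)$ be the kernel of $P$ over $\C(\lambda)$. Its minimal bases are the \emph{right minimal bases} of $P$, and the degrees in such a basis are the \emph{right minimal indices}. Left eigenvectors, minimal bases and minimal indices are the right ones of $P^T$.

Matrix polynomials $K$ and $D$ of sizes $r\times(r+n)$ and $n\times(r+n)$ are \emph{dual minimal bases} if $KD^T=0$ and the rows of each form a minimal basis of their span.

\subsection{Strong linearizations and block minimal basis pencils}

A square matrix polynomial is \emph{unimodular} if its inverse is a matrix polynomial. A pencil $L$ is a \emph{linearization} of $P$ if $L\mathcal V=\mathcal U\operatorname{diag}(I_s,P)$ for some $s\ge0$ and some unimodular $\mathcal U$ and $\mathcal V$. If $P$ has grade $k$, the linearization is \emph{strong} when $\rev_1L$ is also a linearization of $\rev_kP$.

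The pencil \eqref{eq:L} is a \emph{strong block minimal basis pencil} if, for $i=1,2$, the matrices $K_i$ and $D_i$ are dual minimal bases, all rows of $K_i$ have degree $1$, and all rows of $D_i$ have the same degree. The pencil $M$ is called the \emph{body}.

\section{Block minimal basis pencils and division with remainder}\label{sec:main}

We use only the following properties of $K_i$ and $D_i$.

\begin{definition}\label{def:pair}
Let $d\ge0$ and $n\ge1$. We call $(K,D)$ a \emph{division pair of type $(d,n)$} if
\begin{itemize}
\item[(i)] the columns of $D$ form a basis of $\C_d[\lambda]^n$;
\item[(ii)] $K$ is a $dn\times(d+1)n$ pencil whose rows are linearly independent over $\C$;
\item[(iii)] $KD^T=0$.
\end{itemize}
We regard $D$ as having grade $d$.
\end{definition}

Reversal is a linear bijection on the polynomials of a given grade. Hence $(\rev_1K,\rev_dD)$ is a division pair whenever $(K,D)$ is. Also, tensoring a pair of type $(d,1)$ with $I_n$ gives a pair of type $(d,n)$.

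A dimension count shows that every strong block minimal basis pencil is built from division pairs. The three families do not need this fact, since for them Definition~\ref{def:pair} is checked directly.

\begin{lemma}\label{lem:count}
Let $K$ and $D$ be dual minimal bases of sizes $r\times(r+n)$ and $n\times(r+n)$, with all row degrees equal to $1$ and to $d$, respectively. Then $(K,D)$ is a division pair of type $(d,n)$.
\end{lemma}

\begin{proof}
If all vectors in a minimal basis have degree $e$, their span contains no nonzero vector polynomial of smaller degree, because such a vector could be exchanged for one of them. The rows of $K$ span $\N(D)$, and the rows of $D$ span $\N(K)$. So both maps
\[
D:\C^{r+n}\to\C_d[\lambda]^n,\qquad K:\C_{d-1}[\lambda]^{r+n}\to\C_d[\lambda]^r
\]
are injective. The first gives $r\le dn$. The second gives $d(r+n)\le(d+1)r$, that is, $dn\le r$. Hence $r=dn$ and the first map is bijective, which proves (i). Conditions (ii) and (iii) are now immediate.
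\end{proof}

The next lemma is division by $\lambda-t$ written in coordinates: $R$ gives the quotient and $D$ the remainder.

\begin{lemma}\label{lem:div}
Let $(K,D)$ be a division pair of type $(d,n)$. Then $K(\infty)$ and $D(\infty)$ have full row rank, and there are a constant matrix $C$ and a matrix polynomial $R$ such that
\begin{equation}\label{eq:inv}
\begin{bmatrix}K^T&C\end{bmatrix}^{-1}=\begin{bmatrix}R\\ D\end{bmatrix}.
\end{equation}
In particular, both block matrices are unimodular, and
\[
K^TR+CD=I,\qquad RK^T=I,\qquad DC=I.
\]
\end{lemma}

\begin{proof}
By (i), $D(\infty)$ has full row rank. Put $E(t)=D(t)K(\infty)^T$. Since $K(\lambda)=K(t)+(\lambda-t)K(\infty)$, condition (iii) gives
\begin{equation}\label{eq:mult}
D(t)K(\lambda)^T=(\lambda-t)E(t).
\end{equation}
Thus $\deg E<d$. If $E(t)c=0$ for a constant vector $c$, then $K(\lambda)^Tc=0$ by \eqref{eq:mult} and (i), so $c=0$ by (ii). Therefore the $dn$ columns of $E$ form a basis of $\C_{d-1}[t]^n$, and $K(\infty)$ has full row rank.

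Define $C$ and $R$ by expanding in the two bases:
\[
I_n=D(t)C,\qquad \frac{D(t)-D(\lambda)}{\lambda-t}=E(t)R(\lambda).
\]
The second expansion exists because the quotient is a polynomial in $\lambda$ and $t$, of degree less than $d$ in $t$. By \eqref{eq:mult},
\[
D(t)\bigl(K(\lambda)^TR(\lambda)+CD(\lambda)\bigr)=\bigl(D(t)-D(\lambda)\bigr)+D(\lambda)=D(t).
\]
So $K^TR+CD=I$ by (i). The block matrices in \eqref{eq:inv} are square, and \eqref{eq:inv} follows.
\end{proof}

We can now state the main theorem. By Lemma~\ref{lem:count}, it applies to every strong block minimal basis pencil, with $\epsilon=\deg D_1$ and $\eta=\deg D_2$.

\begin{theorem}\label{thm:main}
Let $(K_1,D_1)$ and $(K_2,D_2)$ be division pairs of types $(\epsilon,n)$ and $(\eta,m)$, with matrices $C_i,R_i$ as in Lemma~\ref{lem:div}. Let $M$ be any $(\eta+1)m\times(\epsilon+1)n$ pencil. Define $L$ and $P$ by \eqref{eq:L}, give $P$ the grade $k=\epsilon+\eta+1$, and put
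\[
X=-R_2MD_1^T,\qquad H=\begin{bmatrix}D_1^T\\ X\end{bmatrix},\qquad W=\begin{bmatrix}C_1^T&0\end{bmatrix}.
\]
\begin{itemize}
\item[\rm(a)] $L$ is a strong linearization of $P$.
\item[\rm(b)] $LH=\left[\begin{smallmatrix}C_2\\0\end{smallmatrix}\right]P$ and $WH=I_n$.
\item[\rm(c)] For $\lambda_0\in\C$, the map $H(\lambda_0):\N(P(\lambda_0))\to\N(L(\lambda_0))$ is an isomorphism with inverse $W$. At infinity, there is an isomorphism $\N(P(\infty))\to\N(L(\infty))$ of the form $x\mapsto\left[\begin{smallmatrix}D_1(\infty)^Tx\\ *\end{smallmatrix}\right]$.
\item[\rm(d)] The map $H:\N(P)\to\N(L)$ is an isomorphism with inverse $W$, and both maps take minimal bases to minimal bases. The right minimal indices of $L$ are those of $P$, each increased by $\epsilon$.
\item[\rm(e)] In {\rm(c)} and {\rm(d)}, $H$ may be replaced by any matrix polynomial $\widetilde H=\left[\begin{smallmatrix}D_1^T\\ \widetilde X\end{smallmatrix}\right]$ such that $L\widetilde H=VP$ for some constant matrix $V$.
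\end{itemize}
The corresponding left statements hold with the two pairs interchanged and $L,M,P$ transposed. In particular, the left minimal indices increase by $\eta$.
\end{theorem}

\begin{proof}
Multiplying $K_2^TR_2+C_2D_2=I$ on the right by $MD_1^T$ gives
\begin{equation}\label{eq:rem}
MD_1^T+K_2^TX=C_2P.
\end{equation}
Together with $K_1R_1^T=I$ and $K_1D_1^T=0$, this yields
\begin{equation}\label{eq:key}
L\underbrace{\begin{bmatrix}R_1^T&0&D_1^T\\ 0&I&X\end{bmatrix}}_{\mathcal V}
=\underbrace{\begin{bmatrix}MR_1^T&K_2^T&C_2\\ I&0&0\end{bmatrix}}_{\mathcal U}
\begin{bmatrix}I_{\epsilon n}&&\\ &I_{\eta m}&\\ &&P\end{bmatrix}.
\end{equation}
Up to the order of their block columns, $\mathcal V$ and $\mathcal U$ are block triangular. The diagonal blocks are $[\,R_1^T\ \ D_1^T\,]$ and $I$ for $\mathcal V$, and $[\,K_2^T\ \ C_2\,]$ and $I$ for $\mathcal U$. Both are therefore unimodular by Lemma~\ref{lem:div}.

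(a) By \eqref{eq:key}, $L$ is a linearization of $P$. The pencil $\rev_1L$ is built in the same way from the reversed pairs and the body $\rev_1M$. So it is a linearization of
\[
(\rev_\eta D_2)(\rev_1M)(\rev_\epsilon D_1)^T=\rev_kP.
\]

(b) These are the last block column of \eqref{eq:key} and the identity $D_1C_1=I$.

(c) The matrices $\mathcal U$ and $\mathcal V$ are invertible at every $\lambda_0\in\C$ and over $\C(\lambda)$. In either setting, \eqref{eq:key} shows that the null vectors of $L$ are exactly the vectors $\mathcal V\left[\begin{smallmatrix}0\\ x\end{smallmatrix}\right]=Hx$ with $Px=0$. Moreover $WHx=x$. For infinity, apply this to $\rev_1L$ at $0$.

(d) The isomorphism was just established, and both $H$ and $W$ preserve vector polynomials. Let $x\in\N(P)$ be a nonzero vector polynomial. By \eqref{eq:rem}, $K_2^TXx=-MD_1^Tx$. Since $D_1(\infty)^T$ and $K_2(\infty)^T$ have full column rank, comparing leading coefficients gives
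\[
\deg(D_1^Tx)=\epsilon+\deg x,\qquad 1+\deg(Xx)=\deg(K_2^TXx)\le1+\epsilon+\deg x,
\]
where $\deg0=-\infty$. Hence $\deg(Hx)=\epsilon+\deg x$. Thus $H$ is a bijection between the polynomial bases of $\N(P)$ and those of $\N(L)$, and it adds $\epsilon$ to every degree. It therefore matches the bases of least degree sum.

(e) The matrix $\widetilde H$ takes null vectors of $P$ to null vectors of $L$, and $W\widetilde H=I$. Since $W$ is injective on the null vectors of $L$, the maps $\widetilde H$ and $H$ agree on those of $P$.

Finally, $L^T$ has the form \eqref{eq:L} with the pairs interchanged and body $M^T$, and $D_1M^TD_2^T=P^T$. This gives the left statements.
\end{proof}

Parts (c)--(e) contain the general recovery theorem of \cite{ABKMP}, which assumes a factorization $L\widetilde H=v\otimes P$; take $V=v\otimes I_m$. For the three families we use the following form of the result.

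\begin{corollary}\label{cor:blocks}
In Theorem~\ref{thm:main}, suppose that $D_1=[\,\delta_1\ \cdots\ \delta_{\epsilon+1}\,]\otimes I_n$ for scalar polynomials $\delta_j$ of grade $\epsilon$, and write $1=\sum_jc_j\delta_j$ with $c_j\in\C$. For arbitrary constant matrices $A$ and $B$ of sizes $(\eta+1)m\times\epsilon n$ and $\eta m\times(\epsilon+1)n$, the pencil
\begin{equation}\label{eq:family}
L_{A,B}=\begin{bmatrix}M+AK_1+K_2^TB&K_2^T\\ K_1&0\end{bmatrix}
\end{equation}
is a strong linearization of $P$. Moreover:
\begin{itemize}
\item[\rm(a)] Let $P$ be regular, and let $z$ be a right eigenvector of $L_{A,B}$ for $\lambda_0\in\C\cup\{\infty\}$. Then $P$ has a right eigenvector $x$ for $\lambda_0$ such that $z(j)=\delta_j(\lambda_0)x$ for $1\le j\le\epsilon+1$.
\item[\rm(b)] The map $z\mapsto\sum_jc_jz(j)$ takes each right minimal basis of $L_{A,B}$ to a right minimal basis of $P$, lowering every degree by $\epsilon$.
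\end{itemize}
If $D_2$ has the analogous form, the same holds on the left, with $D_2$ and $\eta$ in place of $D_1$ and $\epsilon$.
\end{corollary}

\begin{proof}
We have $D_2(AK_1+K_2^TB)D_1^T=0$ and $C_1^T=[\,c_1\ \cdots\ c_{\epsilon+1}\,]\otimes I_n$. Apply Theorem~\ref{thm:main} to $L_{A,B}$.
\end{proof}

From now on, $P$ is a given $m\times n$ matrix polynomial of grade $k\ge2$. The letters $z$ and $\omega$ denote right and left null vectors of $L_{A,B}$, partitioned like its block columns and block rows.

\section{Strong linearizations in the Newton basis}\label{sec:Newton}

Given nodes $x_1,x_2,\dots$, put $\gamma_j=\lambda-x_j$ and $n_i^j=\gamma_i\gamma_{i+1}\cdots\gamma_j$, with $n_i^j=1$ if $j<i$. The Newton polynomials are $n_j=n_1^j$.

Fix $0\le\mu\le k-1$, and let $\epsilon=k-\mu-1$ and $\eta=\mu$. The Newton and Lagrange pencils share the following shape:
\begin{equation}\label{eq:hook}
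\begin{gathered}
K_1=\begin{bmatrix}\alpha_{k-1}&\beta_{k-1}&&\\ &\ddots&\ddots&\\ &&\alpha_{\mu+1}&\beta_{\mu+1}\end{bmatrix}\otimes I_n,\qquad
K_2=\begin{bmatrix}\alpha_{\mu}&\beta_{\mu}&&\\ &\ddots&\ddots&\\ &&\alpha_{1}&\beta_{1}\end{bmatrix}\otimes I_m,\\[4pt]
\begin{aligned}
D_1&=[\,u_k\ \cdots\ u_{\mu+1}\,]\otimes I_n,\\
D_2&=[\,v_{\mu+1}\ \cdots\ v_1\,]\otimes I_m,
\end{aligned}
\qquad
M=\begin{bmatrix}Z_k&\cdots&Z_{\mu+2}&Z_{\mu+1}\\ &&&Z_\mu\\ &&&\vdots\\ &&&Z_1\end{bmatrix}.
\end{gathered}
\end{equation}
In both cases $\alpha_j\not\equiv0$, so the rows of each $K_i$ are independent. Also,
\begin{equation}\label{eq:weights}
D_2MD_1^T=\sum_{i=1}^kf_iZ_i,\qquad
f_i=\begin{cases}v_{\mu+1}u_i,&i>\mu,\\ v_iu_{\mu+1},&i\le\mu.\end{cases}
\end{equation}

For $P=\sum_{i=0}^kP_in_i$, the Newton family of \cite{ABKMP} is \eqref{eq:family} with
\begin{equation}\label{eq:Newton}
\begin{gathered}
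\alpha_j=-1,\qquad\beta_j=\gamma_j,\qquad u_i=n_{\mu+1}^{i-1},\qquad v_i=n_{i-1},\\
Z_k=\gamma_kP_k+P_{k-1},\qquad Z_i=P_{i-1}\quad(i<k).
\end{gathered}
\end{equation}

\begin{theorem}
With the data \eqref{eq:Newton}, every $L_{A,B}$ is a strong linearization of $P$.
\begin{itemize}
\item[\rm(a)] Let $P$ be regular, and let $z$ and $\omega$ be eigenvectors of $L_{A,B}$ for $\lambda_0$. The following are right and left eigenvectors of $P$, respectively: $z(k-\mu)$ and $\omega(\mu+1)$ if $\lambda_0$ is finite, and $z(1)$ and $\omega(1)$ if $\lambda_0=\infty$. For finite $\lambda_0$, so are all of $z(1),\dots,z(k-\mu)$ if $\lambda_0\notin\{x_{\mu+1},\dots,x_{k-1}\}$, and all of $\omega(1),\dots,\omega(\mu+1)$ if $\lambda_0\notin\{x_1,\dots,x_\mu\}$.
\item[\rm(b)] Let $P$ be singular. The maps $z\mapsto z(k-\mu)$ and $\omega\mapsto\omega(\mu+1)$ take right and left minimal bases of $L_{A,B}$ to those of $P$. They lower the minimal indices by $k-\mu-1$ and $\mu$, respectively.
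\end{itemize}
\end{theorem}

\begin{proof}
The $u_i$ have degrees $\epsilon,\dots,0$, and the $v_i$ have degrees $\eta,\dots,0$, so both lists are bases. They satisfy $u_{j+1}=\gamma_ju_j$ and $v_{j+1}=\gamma_jv_j$. Hence we have two division pairs. Since $f_i=n_{i-1}$, the sum in \eqref{eq:weights} is $P$. Now apply Corollary~\ref{cor:blocks}, noting that $u_{\mu+1}=v_1=1$ and that the zeros of $u_i$ and $v_i$ lie in the two sets listed in (a).
\end{proof}

\section{Strong linearizations in the Lagrange basis}\label{sec:Lagrange}

Let $x_1,\dots,x_{k+1}$ be distinct. Put $\ell=n_1^{k+1}$ and $w_i=\prod_{j\ne i}(x_i-x_j)^{-1}$, so that the Lagrange polynomials are $\ell_i=w_i\ell/\gamma_i$. For $P=\sum_{i=1}^{k+1}P_i\ell_i$, the Lagrange family of \cite{ABKMP} is \eqref{eq:family}, in the shape \eqref{eq:hook}, with
\begin{equation}\label{eq:Lagrange}
\begin{gathered}
\alpha_j=\gamma_{j+2},\qquad\beta_j=-\gamma_j,\qquad
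u_i=\frac{n_{\mu+1}^{k+1}}{\gamma_i\gamma_{i+1}},\qquad v_i=\frac{n_1^{\mu+2}}{\gamma_i\gamma_{i+1}},\\
Z_k=w_{k+1}\gamma_kP_{k+1}+w_k\gamma_{k+1}P_k,\qquad Z_i=w_i\gamma_{i+1}P_i\quad(i<k).
\end{gathered}
\end{equation}

\begin{theorem}
With the data \eqref{eq:Lagrange}, every $L_{A,B}$ is a strong linearization of $P$.
\begin{itemize}
\item[\rm(a)] Let $P$ be regular, and let $z$ and $\omega$ be eigenvectors of $L_{A,B}$ for $\lambda_0\in\C\cup\{\infty\}$. For $\mu+1\le i\le k$, the block $z(k+1-i)$ is a right eigenvector of $P$ unless $\lambda_0\in\{x_{\mu+1},\dots,x_{k+1}\}\setminus\{x_i,x_{i+1}\}$. For $1\le i\le\mu+1$, the block $\omega(\mu+2-i)$ is a left eigenvector of $P$ unless $\lambda_0\in\{x_1,\dots,x_{\mu+2}\}\setminus\{x_i,x_{i+1}\}$.
\item[\rm(b)] Let $P$ be singular, and define constants $a_i,b_i$ by $\sum_ia_iv_i=\sum_ib_iu_i=1$. The maps
\[
z\mapsto\sum_{i=\mu+1}^kb_i\,z(k+1-i),\qquad\omega\mapsto\sum_{i=1}^{\mu+1}a_i\,\omega(\mu+2-i)
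\]
take right and left minimal bases of $L_{A,B}$ to those of $P$. They lower the minimal indices by $k-\mu-1$ and $\mu$, respectively.
\end{itemize}
\end{theorem}

\begin{proof}
The functions $g_i=1/(\gamma_i\gamma_{i+1})$ are linearly independent, because $g_i$ has a pole at $x_{i+1}$ and $g_1,\dots,g_{i-1}$ do not. So the $u_i$, which are monic of degree $\epsilon$, form a basis of $\C_\epsilon[\lambda]$. Likewise the $v_i$ form a basis of $\C_\eta[\lambda]$. Since $\gamma_{j+2}g_{j+1}=\gamma_jg_j$, we have two division pairs. Here $f_i=\ell g_i$, so the sum in \eqref{eq:weights} is $P$. Apply Corollary~\ref{cor:blocks}. The exceptional sets in (a) are the zero sets of $u_i$ and $v_i$, and $u_i(\infty)=v_i(\infty)=1$.
\end{proof}

\section{Strong linearizations in the Chebyshev bases}\label{sec:Chebyshev}

The Chebyshev polynomials $T_j$ and $U_j$ satisfy $\phi_{j+1}=2\lambda\phi_j-\phi_{j-1}$ for $j\ge1$, with $T_0=U_0=1$, $T_1=\lambda$ and $U_1=2\lambda$. We set both equal to zero for $j<0$. Let $\phi$ stand for $T$ or $U$. Then
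\begin{equation}\label{eq:add}
\phi_{p+q}=U_p\phi_q-U_{p-1}\phi_{q-1}\qquad(p\ge0),
\end{equation}
provided that $q\ge1$, or that $q=0$ and $\phi=U$. Indeed, the two sides satisfy the same recurrence in $p$ and agree for $p=0,1$.

Define the $d\times(d+1)$ pencil $\kappa_d^\phi$ and the row $\Phi_d^\phi$ by
\[
\kappa_d^\phi=\begin{bmatrix}1&-2\lambda&1&&\\ &\ddots&\ddots&\ddots&\\ &&1&-2\lambda&1\\ &&&1&-\phi_1\end{bmatrix},
\qquad\Phi_d^\phi=[\,\phi_d\ \cdots\ \phi_0\,].
\]
Fix $0\le\epsilon\le k-1$, let $\eta=k-1-\epsilon$, and put
\[
K_1=\kappa_\epsilon^\phi\otimes I_n,\quad D_1=\Phi_\epsilon^\phi\otimes I_n,\quad
K_2=\kappa_\eta^U\otimes I_m,\quad D_2=\Phi_\eta^U\otimes I_m.
\]
Let $J_{p,q}$ be the $(\eta+1)\times(\epsilon+1)$ matrix whose only nonzero entry is a $1$ in the row of $U_p$ and the column of $\phi_q$. Put $J_{p,q}=0$ if an index is negative.

For $P=\sum_{i=0}^kP_i\phi_i$, the body used in \cite{ABKMP} is $M=\sum_{i=0}^kS_i\otimes P_i$, where
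\begin{equation}\label{eq:Cheb}
\begin{gathered}
S_i=J_{0,i}\quad(i<\epsilon),\qquad S_{\epsilon+p}=J_{p,\epsilon}-J_{p-1,\epsilon-1}\quad(0\le p\le\eta),\\
S_k=2\lambda J_{\eta,\epsilon}-J_{\eta-1,\epsilon}-J_{\eta,\epsilon-1}.
\end{gathered}
\end{equation}
The one exception is $\phi=T$ with $\epsilon=0$, where instead
\begin{equation}\label{eq:Cheb0}
S_0=J_{0,0},\qquad S_p=\tfrac12(J_{p,0}-J_{p-2,0})\quad(1\le p\le\eta),\qquad S_k=\lambda J_{\eta,0}-J_{\eta-1,0}.
\end{equation}

\begin{theorem}
With these data, every $L_{A,B}$ is a strong linearization of $P$.
\begin{itemize}
\item[\rm(a)] Let $P$ be regular, and let $z$ and $\omega$ be eigenvectors of $L_{A,B}$ for $\lambda_0$. The following are right and left eigenvectors of $P$, respectively: $z(\epsilon+1)$ and $\omega(k-\epsilon)$ if $\lambda_0$ is finite, and $z(1)$ and $\omega(1)$ if $\lambda_0=\infty$.
\item[\rm(b)] Let $P$ be singular. The maps $z\mapsto z(\epsilon+1)$ and $\omega\mapsto\omega(k-\epsilon)$ take right and left minimal bases of $L_{A,B}$ to those of $P$. They lower the minimal indices by $\epsilon$ and $k-1-\epsilon$, respectively.
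\end{itemize}
\end{theorem}

\begin{proof}
We have $\deg\phi_j=j$, and the rows of $\kappa_d^\phi$ are in echelon form and annihilate $(\Phi_d^\phi)^T$. So $(\kappa_d^\phi,\Phi_d^\phi)$ is a division pair.

We claim that $\Phi_\eta^US_i(\Phi_\epsilon^\phi)^T=\phi_i$ for all $i$. For \eqref{eq:Cheb} this is \eqref{eq:add}, together with $U_{\eta+1}=2\lambda U_\eta-U_{\eta-1}$ when $i=k$. For \eqref{eq:Cheb0} it is
\begin{equation}\label{eq:TU}
T_p=\lambda U_{p-1}-U_{p-2}=\tfrac12(U_p-U_{p-2})\qquad(p\ge1),
\end{equation}
which follows from \eqref{eq:add} with $q=1$ and the recurrence. Hence $D_2MD_1^T=P$. Apply Corollary~\ref{cor:blocks}, noting that the last entry of $\Phi_d^\phi$ is $1$ and that its first entry has degree exactly $d$.
\end{proof}

\section{Conclusions}

Every strong block minimal basis pencil satisfies the explicit identity \eqref{eq:key}, which comes from dividing by $\lambda-t$. That identity and one degree comparison give the strong linearization property and the recovery of eigenvectors, minimal bases and minimal indices. The choice of basis enters the recovery rules only through the values of the entries of $D_1$ and $D_2$ and the coordinates of the polynomial $1$.

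\appendix
\section{Closed formulas for the one-sided factorizations}

By Theorem~\ref{thm:main}, the null vectors of $L$ at finite points and over $\C(\lambda)$ are described by $\left[\begin{smallmatrix}D_1^T\\ X\end{smallmatrix}\right]$ and $[\,D_2\ \ Y\,]$, where $X=-R_2MD_1^T$ and $Y=-D_2MR_1^T$. Passing from $L$ to $L_{A,B}$ replaces $X$ by $X-BD_1^T$ and $Y$ by $Y-D_2A$. So we may assume that $A$ and $B$ are zero. By \eqref{eq:rem} and its left version,
\begin{equation}\label{eq:XY}
K_2^TX=C_2P-MD_1^T,\qquad YK_1=PC_1^T-D_2M.
\end{equation}
We solve for one block at a time, multiplying by a vector that annihilates all block rows of $K_i$ but one.

\medskip\noindent\textbf{Newton and Lagrange bases.}
Label the blocks $X_\mu,\dots,X_1$ and $Y_{k-1},\dots,Y_{\mu+1}$ like the rows of $K_2$ and $K_1$ in \eqref{eq:hook}. Write $1=\sum_ia_iv_i=\sum_ib_iu_i$. In $D_2$, replace by zero the entries $v_i$ with $i\le j$. The product of the resulting matrix with $K_2^T$ has only one nonzero block, namely $\alpha_jv_{j+1}I$. Truncating $D_1$ in the same way, we get from \eqref{eq:XY}
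\[
\alpha_jv_{j+1}X_j=\Bigl(\sum_{i>j}a_iv_i\Bigr)P-\sum_{i>j}f_iZ_i,\qquad
\alpha_ju_{j+1}Y_j=\Bigl(\sum_{i>j}b_iu_i\Bigr)P-\sum_{i>j}f_iZ_i.
\]
In the Newton case only $a_1$ and $b_{\mu+1}$ are nonzero, and we obtain the Horner shifts
\[
X_j=\sum_{i=j}^kP_i\,n_{j+1}^i,\qquad Y_j=n_\mu\sum_{i=j}^kP_i\,n_{j+1}^i.
\]
In the Lagrange case put $P_{>j}=\sum_{i>j}P_i\ell_i=\sum_{i>j}f_iZ_i$ and $P_{\le j}=P-P_{>j}$. We have $\alpha_jv_{j+1}=n_1^{\mu+2}/\gamma_{j+1}$ and $1-\sum_{i>j}a_iv_i=\sum_{i\le j}a_iv_i$. Therefore
\[
X_j=\gamma_{j+1}\Bigl(P_{\le j}\sum_{i=j+1}^{\mu+1}\frac{a_i}{\gamma_i\gamma_{i+1}}
-P_{>j}\sum_{i=1}^{j}\frac{a_i}{\gamma_i\gamma_{i+1}}\Bigr).
\]
The same formula gives $Y_j$, with $b_i$ in place of $a_i$ and with the sums taken over $j<i\le k$ and $\mu<i\le j$.

\medskip\noindent\textbf{Chebyshev bases.}
Label the rows of $\kappa_d^\phi$ by $d-1,\dots,0$, and label the blocks of $X$ and $Y$ accordingly. Let $h_{d,j}=[\,U_{d-j-1}\ \cdots\ U_{-j-1}\,]$. By the recurrence, $\kappa_d^\phi h_{d,j}^T$ is the unit vector with label $j$. The last entry of $h_{d,j}$ is zero, so the terms with $C_i$ drop out of \eqref{eq:XY}, and
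\[
X_j=-(h_{\eta,j}\otimes I_m)MD_1^T,\qquad Y_j=-D_2M(h_{\epsilon,j}^T\otimes I_n).
\]
Inserting \eqref{eq:Cheb} and using \eqref{eq:add} gives
\[
X_j=-\sum_{i=\epsilon+j+1}^kP_i\,\phi_{i-j-1},\qquad Y_j=-\sum_{i=j+1}^kP_i\,U_{i-j-1}.
\]
In the exceptional case \eqref{eq:Cheb0}, $Y$ is empty, and \eqref{eq:TU} gives
\[
X_j=\tfrac12P_{j+1}-\sum_{i=j+1}^kP_i\,T_{i-j-1}.
\]
These are the blocks of the one-sided factorizations in \cite{ABKMP}.

\end{document}
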